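\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{Thm}{Theorem}
\newtheorem{Lmm}{Lemma}
\newtheorem{Prp}{Proposition}
\newtheorem{Crl}{Corollary}
\newtheorem{Dfn}{Definition}

\begin{document}

\title{A short proof of the one-shot advantage of the key relay protocol over secure network coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kato, Fujiwara, and Tsurumaru showed that, on a certain undirected graph with several user pairs, a secure key relay protocol (KRP) exists although no secure network coding (SNC) scheme does.
Their theorem concerns the one-shot, zero-error model, with one bit per edge and a transmission schedule fixed in advance, and their proof ends in a computer search.
We give a short proof in the same model.
After deleting a few of the last transmissions of a supposed code, we obtain a contradiction by counting the edges of four small cuts.
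Like the original, the proof needs no wiretapped edge, and covers nonlinear and randomized codes with any choice of senders.
Our graph is planar, so it also refutes their conjecture that there is no gap on plane graphs.
\end{abstract}

\section{Introduction}

In a quantum key distribution network, only neighboring nodes obtain secret keys directly.
The key relay protocol (KRP) turns these local keys into keys between distant users by means of public discussion \cite{Salvail,KFT}.
Secure network coding (SNC) \cite{CaiYeung} also delivers secrets to distant users, but it uses a secret channel on each edge and no public discussion.

Kato, Fujiwara, and Tsurumaru \cite{KFT} compared the two in the one-shot scenario.
They observed that SNC becomes equivalent to the KRP once it is given public channels.
Their main theorem \cite[Theorem 2]{KFT} says that, without public channels, SNC is strictly weaker.

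Their example has nine user pairs and eighteen copies of the butterfly network.
The proof that it admits no code takes six lemmas \cite[Lemmas 6--11]{KFT}.
It determines the bit on every edge between butterflies, by an entropy argument applied to several families of cuts.
It then describes the possible orders of transmission along each of nine paths.
Finally it locates a butterfly with a timing conflict, with the help of a combinatorial claim about $5^9$ sequences that is verified by computer.

We know of no other proof of this theorem.
The closest later work is that of Ando {\it et al.} \cite{Ando}, who show that there is no gap for a single user pair and a one-symbol key.
They also give two small separations for a different task, in which three or more terminals share one common key.
One of these excludes only acyclic codes.
The other, on the complete graph $K_4$ with a ternary alphabet and nonempty wiretap sets, excludes only linear codes.
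Thus neither gives the theorem of Ref.~\cite{KFT}, which concerns user pairs and arbitrary codes.

The purpose of this paper is to prove that theorem by an argument that can be checked by hand (Theorem \ref{thm:main}).
We place twelve butterflies on the vertices of a truncated tetrahedron, so that they all look alike.
Given a code, we look at the butterfly that receives the last bit sent between butterflies.
This bit can help only the user inside that butterfly, and on its way to the user it blocks a connection that the other users need.
We never have to determine what any edge carries, and the only information-theoretic tool is the cut-set bound.
Since our graph is planar, it also disproves the conjecture on plane graphs in Ref.~\cite[Section VI]{KFT}.

Several ingredients come from Ref.~\cite{KFT}: the notion of KRP-by-SNC, the plan of leading each key through four butterflies, the two-step KRP, and the idea of combining saturated cuts with a timing conflict inside a butterfly.
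The butterfly code \cite{ACLY,HoLun} and the cut-set bound are standard.
What is new is the wiring of the butterflies and the deletion argument, which together replace the six lemmas above.
Every fact that we use is proved below.

\section{Key relay protocol (KRP) and secure network coding (SNC)}
\label{sec:model}

We recall the model of Ref.~\cite{KFT}.

\subsection{Setting}

The players are the nodes of an undirected graph $G=(V,E)$, and some of them form user pairs $u_i=(u_i^1,u_i^2)$.
Each node $v$ has private randomness $C_v$, and the $C_v$ are mutually independent.
Depending on the type of protocol, each edge $e$ offers some of the following resources.
\begin{itemize}
\item A {\it local key source} gives both ends of $e$ the same fresh uniform bit $r_e$. It works at most once.
\item A {\it secret channel} carries one bit $s_e$ from one end of $e$ to the other. It works at most once.
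\item A {\it public channel} carries any number of messages in both directions.
\end{itemize}
A passive adversary picks one edge set from a known family ${\cal E}^{\rm adv}$.
She sees $r_e$ or $s_e$ on the edges of that set, and she sees all public messages.

\subsection{Protocols}

\begin{Dfn}[Types of protocols]
\leavevmode
\begin{enumerate}
\item A KRP uses local key sources and public channels. Each user $u_i^j$ outputs a bit $K_i^j$.
\item An SNC scheme uses secret channels only. In each pair, one user (the sender) is given an arbitrary message bit $M_i$, and the other outputs a bit $\hat M_i$.
\item A KRP-by-SNC uses secret channels only. Each user $u_i^j$ outputs a bit $K_i^j$.
\end{enumerate}
\end{Dfn}

Whatever a node sends or outputs may be any function of its randomness, of its message if it is a sender, and of the data it has received so far.
The designer freely chooses the directions of the secret channels and the order in which they are used.
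As in Refs.~\cite[Definition 8]{KFT} and \cite{Ando}, these choices are fixed before the execution.
Directed cycles are allowed.

\subsection{Security criteria}

\begin{Dfn}[Soundness and security]
A KRP or a KRP-by-SNC is sound if $K_i^1=K_i^2=:K_i$ with probability one for every $i$, and the keys $K_i$ are uniform and mutually independent.
An SNC scheme is sound if, for every choice of messages, $\hat M_i=M_i$ with probability one for every $i$.

A sound protocol is secure against ${\cal E}^{\rm adv}$ if, for each set in ${\cal E}^{\rm adv}$, the adversary's view is independent of the tuple of all keys or messages.
\end{Dfn}

\section{Main result: A gap between the KRP and SNC on a planar graph}

\subsection{SNC without public channels}

\begin{Thm}[The KRP is strictly stronger than SNC]
\label{thm:main}
There is a connected simple planar graph $G_*$ with $72$ nodes and maximum degree three, together with six user pairs on twelve distinct nodes, for which the following hold in the model of Section \ref{sec:model}.
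\begin{enumerate}
\item Some KRP is secure against ${\cal E}^{\rm adv}=\{\varnothing\}$.
\item No KRP-by-SNC is sound.
\item No SNC scheme is sound, whichever user of each pair is made the sender.
\end{enumerate}
\end{Thm}

Items 1) and 3) give Theorem 2 of Ref.~\cite{KFT}.
Items 1) and 2) give the stronger separation obtained in Lemma 4 of that paper, with $G_*$ in place of the graph used there.
We prove Theorem \ref{thm:main} in Section \ref{sec:proof}.

\subsection{SNC with public channels}

For completeness we also record the equivalence theorem of Ref.~\cite{KFT}.
The proof is the original one, which is already short.
It is not needed for Theorem \ref{thm:main}.

\begin{Prp}[Theorem 1 of Ref.~\cite{KFT}]
\label{prp:equiv}
Fix a connected graph, user pairs, a choice of senders, and ${\cal E}^{\rm adv}$.
A secure KRP exists if and only if there is a secure SNC scheme that may also use public channels.
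\end{Prp}

\begin{proof}
Given a KRP, realize each $r_e$ by sending a fresh uniform bit over the secret channel.
This preserves the keys and the adversary's view.
Each sender then publishes $M_i\oplus K_i$, a one-time pad encryption under a secret key.

Conversely, run the SNC scheme on independent uniform messages, which serve as the keys, and publish $s_e\oplus r_e$ in place of sending $s_e$.
These ciphertexts are jointly independent of all variables of the original scheme.
Given them, learning $r_e$ amounts to learning $s_e$, so secrecy is preserved.
\end{proof}

Together with Theorem \ref{thm:main}, this gives a planar version of Ref.~\cite[Corollary 1]{KFT}.

\begin{Crl}
On $G_*$, for every choice of senders, an SNC scheme secure against $\{\varnothing\}$ exists if public channels are allowed, and does not exist otherwise.
\end{Crl}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

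Item 3) follows from item 2).
Indeed, if each sender draws a uniform message from its private randomness, a sound SNC scheme becomes a sound KRP-by-SNC.
Below we define the graph (Section \ref{sec:graph}), prove item 1) (Section \ref{sec:krp}), and prove item 2) (Sections \ref{sec:lemmas} and \ref{sec:nonexistence}).

\subsection{The graph $G_*$ and its user pairs}
\label{sec:graph}

The {\it butterfly} is the graph of Fig.~\ref{fig:graph}(a), namely the cycle $x,g,y,x',h,y'$ with the chord $gh$.
Take one copy $B_{ab}$, with nodes $x_{ab},y_{ab},\dots$, for each of the twelve ordered pairs of distinct indices $a,b\in\{1,2,3,4\}$.

For each even permutation $(a,b,c,d)$ of $(1,2,3,4)$, form the {\it route}
\begin{equation}
y'_{ac}\sim y_{ac}-x'_{ab}\sim x_{ab}-x_{ba}\sim x'_{ba}-y_{bd}\sim y'_{bd}.
\label{eq:route}
\end{equation}
Each symbol ``$-$'' is an edge that we add to the graph, and we call such edges {\it links}.
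The symbol ``$\sim$'' only marks opposite corners of a butterfly and adds no edge.
The two ends of the route form a user pair.

The permutations $(a,b,c,d)$ and $(b,a,d,c)$ give the same route read in opposite directions, and we count it once.
Thus there are six routes, listed in Table \ref{table:routes}, and eighteen links.
This defines $G_*$ and $u_1,\dots,u_6$.

An even permutation is determined by its entries in any two positions.
Hence, in each butterfly, each of $x,x',y$ lies on exactly one link, and $y'$ is the only user.
Each link, each diagonal $x\sim x'$, and each diagonal $y\sim y'$ belongs to exactly one route.

\begin{figure}[t]
\centering
\begin{tikzpicture}[n/.style={circle,draw,inner sep=0pt,minimum size=5.5mm,font=\footnotesize}]
\node at (-1.2,0.5) {(a)};
\node[n] (x) at (0,1) {$x$};
\node[n] (g) at (1.4,1) {$g$};
\node[n] (y) at (2.8,1) {$y$};
\node[n] (yy) at (0,0) {$y'$};
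\node[n] (h) at (1.4,0) {$h$};
\node[n] (xx) at (2.8,0) {$x'$};
\draw (x)--(g)--(y)--(xx)--(h)--(yy)--(x);
\draw (g)--(h);
\end{tikzpicture}

\bigskip

\begin{tikzpicture}[n/.style={circle,draw,inner sep=0pt,minimum size=5.5mm,font=\footnotesize}]
\node at (-2.9,2.2) {(b)};
\node[n,very thick] (b12) at (90:0.65) {12};
\node[n] (b21) at (90:1.55) {21};
\node[n] (b23) at (112:2.6) {23};
\node[n] (b24) at (68:2.6) {24};
\node[n,fill=black!12] (b13) at (210:0.65) {13};
\node[n,fill=black!12] (b31) at (210:1.55) {31};
\node[n,fill=black!12] (b32) at (188:2.6) {32};
\node[n,fill=black!12] (b34) at (232:2.6) {34};
\node[n,fill=black!32] (b14) at (330:0.65) {14};
\node[n,fill=black!32] (b41) at (330:1.55) {41};
\node[n,fill=black!32] (b43) at (308:2.6) {43};
\node[n,fill=black!32] (b42) at (352:2.6) {42};
\draw (b12)--(b13)--(b14)--(b12);
\draw (b21)--(b23)--(b24)--(b21);
\draw (b31)--(b32)--(b34)--(b31);
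\draw (b41)--(b42)--(b43)--(b41);
\draw (b12)--(b21) (b13)--(b31) (b14)--(b41);
\draw (b23)--(b32) (b34)--(b43) (b42)--(b24);
\node at (0.6,0.75) {$B$};
\node at (90:2.75) {$P$};
\node at (210:2.8) {$Q$};
\node at (330:2.8) {$R$};
\end{tikzpicture}
\caption{(a) The butterfly.
(b) The graph $G_*$, with each butterfly $B_{ab}$ drawn as one vertex $ab$.
The parts used in Section \ref{sec:lemmas} are $B$ (bold), $P$ (the other white vertices), $Q$ (light gray), and $R$ (dark gray).}
\label{fig:graph}
\end{figure}

\begin{table}[t]
\caption{The six routes. The users of pair $u_i$ lie in the first and the last butterfly of row $i$.}
\label{table:routes}
\centering
\begin{tabular}{c|c|cccc|cccc}
$i$ & $abcd$ & \multicolumn{4}{c|}{Butterflies visited} & \multicolumn{4}{c}{Parts visited}\\
\hline
1 & 1234 & 13 & 12 & 21 & 24 & $Q$ & $B$ & $P$ & $P$\\
2 & 1342 & 14 & 13 & 31 & 32 & $R$ & $Q$ & $Q$ & $Q$\\
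3 & 1423 & 12 & 14 & 41 & 43 & $B$ & $R$ & $R$ & $R$\\
4 & 2314 & 21 & 23 & 32 & 34 & $P$ & $P$ & $Q$ & $Q$\\
5 & 2431 & 23 & 24 & 42 & 41 & $P$ & $P$ & $R$ & $R$\\
6 & 3412 & 31 & 34 & 43 & 42 & $Q$ & $Q$ & $R$ & $R$
\end{tabular}
\end{table}

\subsubsection{Planarity}
Contracting the butterflies gives the connected plane graph of Fig.~\ref{fig:graph}(b), the truncated tetrahedron.
To recover $G_*$, replace each vertex by a small copy of Fig.~\ref{fig:graph}(a) or of its mirror image.
One of the two has $x,x',y$ in the required cyclic order on its outer face.
Thus $G_*$ is planar and connected.
It is simple, with $72$ nodes and maximum degree three.

\subsubsection{Symmetry}
Applying an even permutation to all indices maps routes to routes.
It is therefore an automorphism of $G_*$ that permutes the butterflies and the (unordered) user pairs.
Any butterfly can be mapped to $B_{12}$ in this way.

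\subsection{A secure KRP on $G_*$}
\label{sec:krp}

\subsubsection{Construction}
The protocol has two steps, as in Ref.~\cite{KFT}.

First, in each butterfly, $x$ draws a uniform bit $\xi$ and sends it to $g$ and $y'$, while $y$ draws a uniform bit $\eta$ and sends it to $g$ and $x'$.
Node $g$ sends $\xi\oplus\eta$ to $h$, which passes it to $x'$ and $y'$.
Each of these seven bits is sent over the public channel, encrypted with the local key of its edge.
Now $x,x'$ share $\xi$, and $y,y'$ share $\eta$.

At this point any two consecutive nodes of a route (\ref{eq:route}) share a bit, which is a $\xi$, an $\eta$, or the local key of a link.
Call these bits $z_1,\dots,z_7$, in order.
In the second step, the six inner nodes of the route announce the sums $z_j\oplus z_{j+1}$, which are forwarded over public channels.
One user outputs $z_1$, and the other computes $z_1$ from $z_7$ and the announcements.

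\subsubsection{Security}
The $42$ bits $z_j$ of the six routes are uniform and independent.
On each route, $(z_1,\dots,z_7)$ corresponds bijectively to the key $z_1$ together with the six announcements.
Hence the $6$ keys and the $36$ announcements are jointly uniform.
The ciphertexts of the first step are jointly independent of all of these, since each is masked by a local key used for nothing else.
This proves item 1).

\subsection{Three elementary lemmas}
\label{sec:lemmas}

A node set $U$ {\it separates} a user pair if it contains exactly one of the two users.
The {\it boundary} of $U$ consists of the edges with exactly one end in $U$.
The first lemma follows from the usual rectangle property of communication protocols \cite{KN}.

\begin{Lmm}[Cut-set bound]
\label{lmm:cutset}
Consider a KRP-by-SNC, on any graph, that is sound for $m$ user pairs all separated by $U$.
Then it uses at least $m$ boundary edges of $U$.
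\end{Lmm}

\begin{proof}
Let $T$ be the tuple of bits sent on the boundary, and let $C$ and $C'$ be the randomness of the nodes inside and outside $U$.
Fix a value $t$ of positive probability.
By induction on the order of transmission, $T=t$ holds if and only if each side, when fed the incoming bits listed in $t$, sends the outgoing bits listed in $t$.
This is one condition on $C$ and one on $C'$.
Hence $C$ and $C'$ remain independent given $T=t$.

Given $T=t$, the tuple $K$ of the $m$ keys is almost surely a function of $C$ and also a function of $C'$, so it is constant.
Thus $K$ is a function of $T$.
Since $K$ takes $2^m$ values, $T$ has at least $m$ bits.
\end{proof}

\begin{Lmm}[Paths in the butterfly]
\label{lmm:butterfly}
In the butterfly, every path from $x$ to $x'$ shares an edge with every path from $y$ to $y'$.
\end{Lmm}

\begin{proof}
The four corners have degree two in the butterfly.
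So if one path passes through an end of the other, they share an edge there.
Otherwise the paths are $x,g,h,x'$ and $y,g,h,y'$, and they share $gh$.
\end{proof}

Next we divide the nodes of $G_*$ into $B=B_{12}$ and
\begin{align*}
P&=B_{21}\cup B_{23}\cup B_{24},\\
Q&=B_{13}\cup B_{31}\cup B_{32}\cup B_{34},\\
R&=B_{14}\cup B_{41}\cup B_{42}\cup B_{43}.
\end{align*}
From now on $x,x',y,y'$ denote the corners of $B$.
By (\ref{eq:route}), the links at $x$, $x'$, and $y$ lead to $x_{21}\in P$, $y_{13}\in Q$, and $x'_{14}\in R$, respectively.
The user $y'$ belongs to pair $u_3$.

\begin{Lmm}[Three saturated cuts]
\label{lmm:cuts}
\leavevmode
\begin{itemize}
\item $P$ has three boundary edges and separates $u_1,u_4,u_5$.
\item $Q$ has four boundary edges and separates $u_1,u_2,u_4,u_6$.
\item $R$ has four boundary edges and separates $u_2,u_3,u_5,u_6$.
\end{itemize}
\end{Lmm}

\begin{proof}
All boundary edges are links, and the links correspond to adjacent entries in the rows of Table \ref{table:routes}.
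The last block of the table shows that each listed route crosses the boundary exactly once, and that the other routes do not cross it.
\end{proof}

\subsection{Proof that no KRP-by-SNC on $G_*$ is sound}
\label{sec:nonexistence}

Suppose that $L$ is a sound KRP-by-SNC.
By Lemmas \ref{lmm:cutset} and \ref{lmm:cuts}, it uses at least one link.
Let $e$ be the last link that it uses.
By symmetry, we may assume that the receiver of $e$ lies in $B$.

\subsubsection{Deleting the last link}
Call an edge inside $B$ {\it late} if $L$ uses it after $e$.
Let $Z$ consist of the receiver of $e$ and all nodes joined to it by a path of late edges, with directions ignored.
Let $D$ consist of $e$ and the late edges with ends in $Z$.

Every bit sent on $D$ is received by a node of $Z$, and none is sent before $e$.
After $e$, the nodes of $Z$ send only on $D$, because no further link is used.
Hence the bits on $D$ influence neither a transmission outside $D$ nor the output of a user outside $Z$.

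Omitting these bits therefore gives a protocol $L'$ on $G_*-D$ in which every user outside $Z$ has the same output as in $L$.
The only user that can lie in $Z$ is $y'$.
Thus $L'$ is sound for the five pairs other than $u_3$, and it is sound for all six pairs if $y'\notin Z$.

\subsubsection{Counting edges}
We apply Lemma \ref{lmm:cutset} to $L'$, with the counts of Lemma \ref{lmm:cuts}.
\begin{itemize}
\item[(i)]
Neither $P$ nor $Q$ separates $u_3$, so $L'$ must use all of their boundary edges.
Hence $e$ is not the link at $x$ or at $x'$.
It is the link at $y$.

\item[(ii)]
Consequently $R$ has only three boundary edges in $G_*-D$, while it separates four pairs.
So $L'$ is not sound for all six pairs, and $y'\in Z$.
That is, $D$ contains a path in $B$ from $y$ to $y'$.

\item[(iii)]
Let $W$ be the connected component of $x$ in $B-D$.
By (ii) and Lemma \ref{lmm:butterfly}, $x'\notin W$.
As the link at $y$ has been deleted, the only boundary edge of $W$ in $G_*-D$ is the link from $x$ to $P$.
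Hence $P\cup W$ has only two boundary edges in $G_*-D$.
But it separates the three pairs $u_1,u_4,u_5$, for which $L'$ is sound.
\end{itemize}
This contradicts Lemma \ref{lmm:cutset}.
Item 2) follows, and Theorem \ref{thm:main} is proved.
\hfill$\square$

\section{Summary and outlook}

We derived the one-shot advantage of the KRP over SNC from the cut-set bound, by deleting the last link of a supposed code together with the later transmissions connected to it.
The example is planar, has maximum degree three, and has six user pairs.

The binary alphabet plays no special role.
If all keys, messages, and secret channel symbols lie in $\mathbb Z/q\mathbb Z$ for some $q\ge2$, the same proof applies: the KRP decodes by subtraction and announces differences, and Lemma \ref{lmm:cutset} counts $q^m$ values.

The argument does rely on each secret channel being used only once, so it does not address the asymptotic question raised in Ref.~\cite{KFT}.
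We also do not claim that $G_*$ is a smallest example.
One user pair is not enough for a gap \cite{Ando} and six are enough; it would be interesting to know the least number.

\end{document}
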